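# Asymptotically Tight Thresholds and Near-Optimal LP Rounding for Weighted Spanning Star Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A star forest is a graph whose components are stars. We study the problem of finding a star forest of maximum weight in a given graph and, more generally, $c$ edge-disjoint star forests of maximum total weight.

For edge weights we determine the approximation threshold up to $o(1/c)$. For every $\eta>0$ and all sufficiently large $c$, a randomized algorithm achieves the ratio $1-(\ln c+\eta)/c$, while the ratio $1-(\ln c-\eta)/c$ is NP-hard.

For a single forest we give a randomized $0.69$-approximation with either edge or node weights. The best published ratios were $0.5$ and $0.64$. For edge weights this nearly exhausts the natural linear program, whose integrality gap we place between $0.69$ and $0.7056$.

Finally, Chen et al. [6] gave the ratio $\ln(W/OPT)+1+o(1)$ for the complementary weighted dominating set problem, where $W$ is the total weight and $OPT/W\to0$. We show that it is optimal, including the constant $1$, unless P = NP.

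## 1 Introduction

A *star* consists of a *center* and any number of *leaves* adjacent to it. A spanning star forest partitions the vertices of a graph into stars. In the edge-weighted problem we maximize the weight of the edges of the forest. In the node-weighted problem we maximize the weight of its leaves. The centers form a dominating set, so the node-weighted problem is the complement of weighted dominating set.

Nguyen et al. [13] studied the problem in connection with genomic sequence alignment. They obtained the ratios $0.6$ without weights and $0.5$ with edge weights. Chen et al. [6] used a nonlinear LP rounding to reach $0.71$ without weights and $0.64$ with node weights, and observed that a 4-cycle limits their LP to $3/4$. The unweighted ratio was later raised to $193/240\approx0.804$ [4]. We know of no published improvement for either weighted version (see also [12]). These versions are NP-hard to approximate beyond $10/11$ for edge weights and $13/14$ for node weights [5].

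Decompositions into several star forests have been studied under the name of star arboricity [2, 10], and their directed form models wavelength assignment for multicasts [3]. The corresponding maximization problem asks for the heaviest set of edges that $c$ star forests can cover.

### 1.1 Our Results and Techniques

We prove three results.

- **Several forests.** As $c\to\infty$, the approximation threshold of the edge-weighted problem with $c$ forests is
$$1-\frac{\ln c+o(1)}{c}.$$
Theorem 3 gives the randomized algorithm and Theorem 5 the matching NP-hardness.
- **One forest.** There is a randomized $0.69$-approximation for both weighted versions (Theorem 1). With edge weights, no rounding of the natural LP can guarantee more than $\frac49\cdot2^{2/3}<0.7056$ of its value (Theorem 2).
- **Dominating set.** The rounding of [6] finds a dominating set of weight $\epsilon(\ln\frac1\epsilon+1+o(1))W$ when one of weight $\epsilon W$ exists and $\epsilon\to0$. Replacing the $1$ by any smaller constant is NP-hard (Theorem 6).

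We do not determine the approximation threshold for a single forest, and the integrality gap for node weights is only confined to $[0.69,0.75]$.

The rounding of [6] decides all vertices independently and gives up on those left undominated. Our single-forest algorithm splits the random choices into two rounds. Vertices left unserved by the first round skip the second, and are decided together on a forest. Each of them either has a neighbor in this forest, or benefits from the random choices of all its neighbors. A coupling shows that these two benefits are compatible for all weights at once.

For $c$ forests, a vertex with LP value $x$ becomes a center in about $\ln c-1+x$ random forests, and a matching assigns the edges. Random centers followed by matchings appear in the work on star arboricity [2, 10]. The LP and a fractional analysis of the matching give the exact constant.

The integrality gap and the hardness for $c$ forests come from one construction. It stacks copies of a hypergraph so that almost every vertex acts both as a set and as an element to be covered. The hard hypergraphs follow Feige [8], with the symmetric 3-coloring game of Feige et al. [9] and constant parameters in the spirit of Trevisan [16].

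## 2 Preliminaries

Graphs are simple and undirected, and weights are nonnegative. Write $w_{vu}$ for the gain from attaching $v$ as a leaf to its neighbor $u$. This is the weight of the edge $uv$ in the edge-weighted problem and the weight of $v$ in the node-weighted problem. The $c$-STAR FOREST problem asks for $c$ edge-disjoint star forests of maximum total edge weight. Guarantees of randomized algorithms hold in expectation.

We use the following relaxation, in which $v,u$ range over ordered pairs of adjacent vertices:

$$\begin{aligned}\max\quad&\sum_{v,u}w_{vu}\,y_{vu}\\ \text{s.t.}\quad&x_v+\sum_u y_{vu}\le c,\qquad y_{vu}+y_{uv}\le1,\\ &0\le y_{vu}\le x_u,\qquad 0\le x_v\le1.\end{aligned}$$

Here $y_{vu}$ indicates that $v$ is attached to $u$ in some forest, and $x_v$ indicates that $v$ is a center in at least one forest. For $c=1$ we may raise $x_v$ until $x_v+\sum_u y_{vu}=1$. With node weights, this is the LP of [6] in the variables $1-x_v$. The *integrality gap* is the infimum of the ratio between the integral optimum and the LP optimum.

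Fix an optimal solution $(x,y)$. Fix also a strict order on the edges, by non-increasing weight in the edge-weighted case and arbitrary otherwise. It orders the neighbors of each vertex $v$ so that $w_{vu}$ is non-increasing. A *prefix of $v$* is a nonempty initial segment $P$ of this order, and we put $y_v(P)=\sum_{u\in P}y_{vu}$. As in facility location [1], it is enough to consider prefixes.

**Proposition 1.** *Suppose random numbers $z_{vu}$ satisfy $\mathbb E\,z_v(P)\ge\alpha\,y_v(P)$ for every vertex $v$ and every prefix $P$ of $v$. Then $\mathbb E\sum w_{vu}z_{vu}\ge\alpha\sum w_{vu}y_{vu}$.*

*Proof.* For each $v$, the vector $(w_{vu})_u$ is a nonnegative combination of indicator vectors of prefixes. ∎

## 3 An LP-Based Algorithm for a Single Star Forest

In this section $c=1$, and $x_v+\sum_u y_{vu}=1$ for every $v$.

> **TWO-ROUND-ALG.**
>
> 1. Draw independent exponential variables $\xi_u$ of mean $1$. Color $v$ *red* if $\xi_v\le0.6x_v$. Color $v$ *white* if it is not red and $\xi_u>0.6y_{vu}$ for every neighbor $u$. Color all other vertices *blue*.
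> 2. Declare every red vertex a center. Declare each blue vertex $u$ a center independently with probability $1-e^{-0.9x_u}$. Call all of these *early centers*.
> 3. For a white vertex $v$, let $\sigma(v)$ be its first white neighbor, if it has one. Say that a neighbor $u$ is *available* to a vertex $v$ if $u$ is an early center, or if $v$ is white and $u=\sigma(v)$ is a center. A non-center $v$ gains $w_{vu}$, where $u$ is its first available neighbor, and gains $0$ if there is none. Choose the white centers so as to maximize the total gain of the white vertices.
> 4. Attach each non-center to its first available neighbor. If there is none, make it a singleton star.

Every non-isolated vertex of the white subgraph selects its first incident edge in a common strict order. Hence the edges $\{v,\sigma(v)\}$ form a forest, and each nontrivial tree contains exactly one pair with $\sigma(u)=v$ and $\sigma(v)=u$. Step 3 is therefore solvable by dynamic programming.

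We analyze Step 3 by comparing it with a random choice of white centers.

**Lemma 1.** *Fix the outcome of Step 1, and let $h(P)$ be the probability that a set $P$ contains an early center. There is a random choice of white centers, depending on Step 2, with the following property. For every white $v$ and every prefix $P$ of $v$, the probability that $v$ is a non-center with an available neighbor in $P$ is at least*

- *$1/2$, if $P$ contains a white vertex;*
- *$\min\{1/2,h(P)\}$, otherwise.*

*Proof.* Add independent randomness to make the probability space atomless. Let $Q_v$ consist of the neighbors of $v$ that precede $\sigma(v)$, or of all its neighbors if $\sigma(v)$ is undefined.

The events "$P$ contains an early center", for prefixes $P\subseteq Q_v$, are nested. So there is a uniform variable $U_v\in[0,1]$ for which they are the events $\{U_v\le h(P)\}$. Put
$$A_v=\{U_v\le\min\{1/2,h(Q_v)\}\}.$$
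We now define the event $\Lambda_v$ that $v$ is a non-center. If $\sigma(v)$ is undefined, take $\Lambda_v=A_v$. For every other white vertex we arrange that
$$\Pr[\Lambda_v]=\tfrac12,\qquad A_v\subseteq\Lambda_v\subseteq A_v\cup\overline{\Lambda_{\sigma(v)}}.\tag{1}$$

Begin with a pair $u,v$ that select each other. The complement of $A_u\cup A_v$ has probability at least $1-\Pr[A_u]-\Pr[A_v]$. It therefore contains disjoint events $B_u$ and $B_v$ of probabilities $\frac12-\Pr[A_u]$ and $\frac12-\Pr[A_v]$. Then $\Lambda_u=A_u\cup B_u$ and $\Lambda_v=A_v\cup B_v$ satisfy (1).

Continue outward along the tree. Once $\Lambda_{\sigma(v)}$ is defined, we have
$$\Pr[A_v]\le\tfrac12\le\Pr\big[A_v\cup\overline{\Lambda_{\sigma(v)}}\big],$$
so an event $\Lambda_v$ satisfying (1) exists.

If $P$ contains a white vertex, then it contains $Q_v\cup\{\sigma(v)\}$. By (1), it contains an available neighbor whenever $\Lambda_v$ occurs. Otherwise $P\subseteq Q_v$, and the event $\{U_v\le\min\{1/2,h(P)\}\}$ gives the claim. ∎

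**Theorem 1.** *For edge weights and for node weights, TWO-ROUND-ALG outputs a spanning star forest whose expected weight is at least $0.69$ times the LP optimum.*

*Proof.* The gains of non-white vertices do not depend on Step 3. So replacing Step 3 by the choice in Lemma 1 cannot increase the weight, and we analyze this replacement. Fix a vertex $v$ and a prefix $P$, and write $x=x_v$, $s=y_v(P)\le1-x$ and $\beta=e^{-0.6}$. We count two disjoint ways in which $v$ is attached within $P$.

First, suppose that $v$ is not red and that $\xi_u\le0.6y_{vu}$ for some $u\in P$. Then $u$ is red and $v$ is blue. The probability that this happens and that $v$ is not chosen in Step 2 is $e^{-1.5x}(1-e^{-0.6s})$.

Second, $v$ may be white. Every vertex is white with probability exactly $\beta$, and these events are increasing in the $\xi_u$. By Harris' inequality [11], $v$ and the first vertex of $P$ are both white with probability at least $\beta^2$. If $P$ has no white vertex, then all of its vertices are red or blue, and so $h(P)\ge1-e^{-0.9s}$.

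By Lemma 1, the probability that $v$ is attached within $P$ is thus at least
$$g(x,s)=e^{-1.5x}(1-e^{-0.6s})+\frac{\beta^2}{2}+\beta(1-\beta)\min\Big\{\frac12,\,1-e^{-0.9s}\Big\}.$$
By Proposition 1, it remains to prove $g(x,s)\ge0.69s$. The function $g$ is concave in $s$ and $g(x,0)\ge0$, so we only need to check $s=1-x$. There the inequality says that both
$$H_1(x)=e^{-1.5x}-\beta e^{-0.9x}+\frac\beta2-0.69(1-x),$$
$$H_2(x)=H_1(x)+\beta(1-\beta)\Big(\frac12-e^{-0.9(1-x)}\Big)$$
are nonnegative on $[0,1]$.

Both functions are convex on this interval, since $H_1''\ge1.44e^{-1.5}>0.32$ and $H_2''\ge H_1''-0.81/4$. To four decimal places we have the following values.

| | $x_0$ | $H(x_0)$ | $H'(x_0)$ | $H'(x_0+0.01)$ |
|---|---|---|---|---|
| $H_1$ | $0.2$ | $0.0048$ | $-0.0087$ | $0.0042$ |
| $H_2$ | $0.3$ | $0.0020$ | $-0.0081$ | $0.0017$ |

Each function therefore attains its minimum in $[x_0,x_0+0.01]$, and the minimum is at least $H(x_0)-10^{-4}>0$. ∎

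### 3.1 The Integrality Gap for Edge Weights

A *weighted hypergraph* $H$ has a vertex set $V$, a multiset of hyperedges, and a probability distribution $\nu$ on the hyperedges. For $S\subseteq V$, let $p(S)=|S|/|V|$, and let $\mathrm{miss}(S)$ be the probability that a hyperedge is disjoint from $S$.

We build an edge-weighted graph $G_T(H)$ with levels $0,\dots,T$. Each level consists of *families*. A family $F$ is a copy of $V$ and has a mass $\mu(F)$.

- Level $0$ is a single family of mass $1$.
- For each family $F$ on a level $i<T$ and each hyperedge $e$, level $i+1$ contains a new family $F'$ of mass $\mu(F)\nu(e)$.
- Every vertex of $F'$ is joined to every vertex of the copy of $e$ in $F$, by an edge of weight $\mu(F')/|V|$. We call those vertices of $F$ the *parents* of $F'$.

The masses on each level sum to $1$.

**Lemma 2.** *Suppose that $\nu(e)\le\theta$ for every hyperedge, and that $1-p(S)\le\kappa\,(1+\mathrm{miss}(S))$ for every $S\subseteq V$. Then every star forest in $G_T(H)$ has weight at most $(\kappa+\theta)T+1$.*

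*Proof.* Fix a spanning star forest, and let $S_F$ be its set of centers in the family $F$. A leaf in $F$ attached to the next level gains at most $\theta\mu(F)/|V|$. Such leaves contribute at most $\theta T$ in total.

Call a family *served* if one of its parents is a center. Let $D_i$ be the mass of the served families on level $i$, and let $W_i$ be the gain of the leaves on level $i$ that are attached to parents. Summing over all families on level $i$ gives
$$1-D_{i+1}=\sum_F\mu(F)\,\mathrm{miss}(S_F).$$
Hence, for $1\le i<T$,
$$W_i\le\sum_{F\text{ served}}\mu(F)\,(1-p(S_F))\le\kappa\,(D_i+1-D_{i+1}).$$
These bounds telescope to at most $\kappa T$. Finally, $W_T\le1$. ∎

**Theorem 2.** *For a single forest with edge weights, the integrality gap lies between $0.69$ and $\frac49\cdot2^{2/3}<0.7056$.*

*Proof.* The lower bound is Theorem 1. For the upper bound, let $H$ be the complete 3-uniform hypergraph on $n$ vertices, with $\nu$ uniform. In $G_T(H)$ put $x_v=1/4$ for all $v$, and $y_{vu}=1/4$ whenever $u$ is a parent of $v$. This solution is feasible and has value $3T/4$.

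With $r=1-p(S)$ we have $\mathrm{miss}(S)\ge r^3-3/n$. Also $\max_{r\ge0}r/(1+r^3)=2^{2/3}/3$. So Lemma 2 applies with $\kappa=(1+3/n)\,2^{2/3}/3$ and $\theta=1/\binom n3$. Now let $n$ and $T$ tend to infinity. ∎

## 4 An Approximation Algorithm for the $c$-STAR FOREST Problem

We refer to the $c$ forests as *colors*. Put $\tau=\ln c$ and $n_0=\lfloor c-\tau^2\rfloor$. Asymptotic notation refers to $c\to\infty$ and is uniform over all inputs.

> **COLOR-ALG.**
>
> 1. Independently for every vertex $u$ and color $i$, make $u$ a center in color $i$ with probability $p_u=(\tau-1+x_u)/c$.
> 2. Create a *slot* $(v,i)$ whenever $v$ is not a center in color $i$. An edge $uv$ may use this slot if $u$ is a center in color $i$.
> 3. Compute a maximum-weight matching between edges and slots. Give each matched edge the color of its slot.

Each color class is a star forest. The analysis uses a form of the counting argument of Erdős and Rényi [7]. We write $\Gamma(S)$ for the set of neighbors of $S$ in a bipartite graph.

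**Lemma 3.** *Consider a random bipartite graph whose sides $A$ and $B$ have sizes in $[n_0,c]$, and whose edges appear independently with probabilities in $[(\tau-1)/c,\tau/c]$. Let $I$ be the number of isolated vertices in $A$. Then $\mathbb E I^2=O(1)$ and*
$$\max\{|S|-|\Gamma(S)|:\ S\subseteq A,\ |\Gamma(S)|\le c/2\}\le I+Z,$$
*where $Z\ge0$ and $\mathbb EZ=o(1)$.*

*Proof.* The vertices of $A$ are isolated independently, each with probability $O(1/c)$. This gives the first claim.

Call $S$ *deficient* if $|S|>|\Gamma(S)|$. A set with $|S|-|\Gamma(S)|=d$ contains at least $d$ minimal deficient sets, as one sees by repeatedly finding such a set and deleting one of its vertices. So we may let $Z$ count the minimal deficient sets of size $j$ with $2\le j\le c/2+1$.

Such a set has exactly $j-1$ neighbors, and each of them is adjacent to at least two of its members. The expected number of such sets of size $j$ is at most
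$$\binom cj\binom c{j-1}\Big(\frac{j\tau}{c}\Big)^{2j-2}e^{-j(n_0-j+1)(\tau-1)/c}\le c\,(e\tau)^{2j}\,e^{-j(n_0-j+1)(\tau-1)/c}.$$
For $j=2$ this is $O(\tau^4/c)$. For $j\ge3$ it is at most $c\,(e^2\tau^2c^{-0.48})^j$. The sum is $o(1)$. ∎

Now fix a vertex $v$ and a prefix $P$ of $v$. Write $y_u=y_{vu}$ and $Y=y_v(P)\le c-x_v$. Join each $u\in P$ to the colors in which it is a center. Let $M$ be the set of colors in which $v$ is not a center, and put $N=c-|M|$. The set $M$ is independent of this bipartite graph. The variable $N$ is binomial with mean $\tau-1+x_v$, so
$$\Pr[N<\tau/2]=o(1),\qquad\Pr[N>\tau^2]=c^{-\omega(1)}.\tag{2}$$

Let $f$ be the maximum flow from $P$ to $M$ when $u$ supplies at most $y_u$ and each color accepts at most $1$. By the max-flow min-cut theorem,
$$f=\min_{X\subseteq M}\big(|M|-|X|+y(\Gamma(X))\big).$$
Either $X$ or $M\setminus X$ has size at most $c/2$. Therefore
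$$f\ge\min\{|M|-K,\ Y-K'\},\tag{3}$$
where
$$K=\max_{X\subseteq[c],\ |X|\le c/2}\big(|X|-y(\Gamma(X))\big),$$
$$K'=\max_{R\subseteq M,\ |R|\le c/2}\big(y(\{u:\Gamma(u)\cap M\subseteq R\})-|R|\big).$$

As functions of $y$, the quantities $K$ and $K'$ are nonnegative and convex, and $f$ is concave. Moreover, $y$ is the mean of a random $0/1$ vector $\tilde y$ with $\lfloor Y\rfloor$ or $\lceil Y\rceil$ ones, which we take independent of the algorithm. If $\tilde y$ has at least $n_0$ ones, then Lemma 3 bounds $K(\tilde y)$, with $A=[c]$ and $B$ the support of $\tilde y$. If also $N\le\tau^2$, it bounds $K'(\tilde y)$, with $A$ the support and $B=M$.

**Lemma 4.** *Fix $0<\eta<1$. If $Y>n_0$, then $\mathbb EK\le1+2\eta+o(1)$.*

*Proof.* We distinguish two cases, according to how fractional $y$ is.

*Case 1: $\sum_u y_u(1-y_u)\le\eta c$.* Put $D=\sum_u\tilde y_u(1-x_u)$. Then $0\le D\le c$, and $\mathbb ED\le\eta c$ because $x_u\ge y_u$. Given $\tilde y$, the expected number of isolated colors is at most
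$$c\exp\Big(-\sum_u\tilde y_up_u\Big)\le(1+o(1))\,e^{D/c}\le(1+o(1))(1+2D/c).$$
Convexity and Lemma 3 give the claim.

*Case 2: $\sum_u y_u(1-y_u)>\eta c$.* We show that $\mathbb EK=o(1)$. Choose a constant $\theta$ with $3e^{-\theta/3}\le\eta/2$. For $0<z\le1$ we have
$$\frac{1-e^{-\theta z}}{z}\ge2-z-\frac\eta2.$$
Indeed, the left side is at least $2$ for $z\le1/3$, and at least $1/z-\eta/2$ for $z\ge1/3$. It follows that $\sum_u(1-e^{-\theta y_u})\ge(1+\eta/3)c$ for large $c$.

Let $X$ be a set of $j$ colors, and call it *bad* if $y(\Gamma(X))<j$. The vertices of $P$ lie in $\Gamma(X)$ independently, each with probability at least $\pi_j=1-e^{-j(\tau-1)/c}$. Markov's inequality applied to $e^{-\theta y(\Gamma(X))}$ gives
$$\Pr[X\text{ is bad}]\le\exp\big(\theta j-(1+\eta/3)\,c\,\pi_j\big).\tag{4}$$
Let $b_j$ be the expected number of bad sets of size $j$, so that $\mathbb EK\le\sum_{j\le c/2}jb_j$. Choose a constant $0<\delta<1/2$ with $\delta(\theta+\ln(e/\delta))\le1/4$.

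- If $j\le c/\tau^2$, then $c\pi_j\ge j(\tau-2)$. By (4), $b_j\le\big(O(c^{-\eta/3})\big)^j$.
- If $c/\tau^2<j\le\delta c$, then $c\pi_j\ge\frac12\min\{j(\tau-1),c\}\ge2j\,(\theta+\ln(ec/j))$. By (4), $b_j\le e^{-c\pi_j/2}\le e^{-c/(5\tau)}$.
- If $\delta c<j\le c/2$, then $y(P\setminus\Gamma(X))$ is a sum of independent variables in $[0,1]$ with total mean $o(c)$. It exceeds $c/3$ when $X$ is bad. The Chernoff bound gives $b_j\le2^c\,(o(1))^{c/3}\le2^{-c}$.

Hence $\sum_j jb_j=o(1)$. ∎

**Lemma 5.** *Fix $0<\eta<1$. For every prefix,*
$$\mathbb Ef\ge\Big(1-\frac{\tau+2\eta+o(1)}{c}\Big)Y.$$

*Proof.* Suppose first that $Y\le n_0$. Lowering $p_u$ to $(\tau-1)/c$ for every $u\in P$ cannot increase $\mathbb Ef$. Let $\phi(n)$ be the expected flow from $n$ such vertices with unit supplies. The flow is a submodular function of the set of sources, and the sources are exchangeable. So $\phi$ is concave, with $\phi(0)=0$.

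By (2), (3) and Lemma 3 we have $\phi(n_0)\ge n_0-O(1)$. Thus $\phi(n)\ge(1-O(1/c))\,n$ for all $n\le n_0$. Averaging over $\tilde y$ gives $\mathbb Ef\ge(1-O(1/c))\,Y$, which suffices.

Now suppose that $Y>n_0$. By (3) and $Y\le c-x_v$,
$$Y-f\le\max\{N-x_v+K,\ K'\}\le N-x_v+K+(K'+1-N)_+.$$
We claim that the last term has expectation $o(1)$. By convexity we may replace $y$ by $\tilde y$ in it. The event $N>\tau^2$ contributes $o(1)$ by (2), since $K'\le c$. Given any $M$ with $N\le\tau^2$, Lemma 3 gives $K'\le I+Z$. The event $N<\tau/2$ then contributes $o(1)$ by (2). On the remaining event, $(I+1-N)_+\le2(I+1)^2/\tau$, whose expectation is $o(1)$. This proves the claim.

Since $\mathbb EN-x_v=\tau-1$, Lemma 4 now gives $\mathbb E[Y-f]\le\tau+2\eta+o(1)$. The lemma follows because $Y\ge c-\tau^2-1$. ∎

**Theorem 3.** *For every $\eta>0$ and all sufficiently large $c$, COLOR-ALG is a $\big(1-\frac{\ln c+\eta}{c}\big)$-approximation algorithm for the $c$-STAR FOREST problem.*

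*Proof.* For each vertex $v$, add its neighbors as sources in order, and augment to a maximum flow after each addition. Augmentation leaves the amounts sent by earlier sources unchanged. We obtain amounts $z_{vu}\le y_{vu}$ such that, for every prefix $P$, the sum $z_v(P)$ equals the maximum flow $f$ for that prefix.

Since $z_{vu}+z_{uv}\le1$, the flows at all vertices together form a fractional matching between edges and slots. Its weight is $\sum w_{vu}z_{vu}$. The bipartite matching polytope is integral, so Step 3 finds at least this weight. Now apply Lemma 5, with a sufficiently small value in place of $\eta$, and Proposition 1. ∎

## 5 Hardness of Approximation

We reduce from the following game on a graph. The verifier picks $\ell$ independent uniform edges $q=(e_1,\dots,e_\ell)$ and a uniform endpoint of each, giving $z=(v_1,\dots,v_\ell)$. The first prover receives $q$ and assigns two distinct colors from $\{1,2,3\}$ to the ends of each $e_i$, separately in each coordinate. It has $6^\ell$ possible answers. The second prover receives $z$ and answers with an element of $\{1,2,3\}^\ell$.

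Let $\pi_{q,z}(a)$ be the restriction of the first prover's answer $a$ to $z$. The verifier accepts if the second answer equals $\pi_{q,z}(a)$. The gap version of 3-coloring and the parallel repetition theorem give the following.

**Theorem 4 ([14, 15]).** *There is a constant $\gamma>0$ such that, for every fixed $\ell$, it is NP-hard to distinguish 3-colorable graphs from graphs on which this game has value at most $2^{-\gamma\ell}$.*

Both of our reductions use the next lemma. Its error is multiplicative, and its uniformity can be polynomial in $t$. These two features are what determine the additive constants.

**Lemma 6.** *There is a constant $C$ such that for every integer $t\ge10$ there is an integer $L\le t^C$ with the following property. For every fixed multiple $k$ of $L$, it is NP-hard to distinguish between these two cases for a $k$-uniform weighted hypergraph:*

- *(Yes) The vertex set splits into $k$ classes of equal size, and each class meets every hyperedge exactly once.*
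- *(No) Every vertex set $S$ with $kp(S)\le t$ satisfies $\mathrm{miss}(S)\ge(1-1/t)\,e^{-kp(S)}$.*

*Proof.* Put $r=t^3$ and $d=2t^7$. Choose $\ell=O(\log t)$ so that $r^2d^2\,2^{-\gamma\ell}\le t^{-3}/2$. Let $L=6^\ell$ and $k=Lb$.

The vertices are the triples $(q,a,i)$, where $q$ is a question to the first prover, $a$ is an answer to it, and $i\in[b]$. To sample a hyperedge, sample $z$ as the verifier does. Then sample $q_1,\dots,q_r$ independently from the distribution of $q$ given $z$, and sample a uniform function $\psi:\{1,2,3\}^\ell\to[r]$. The hyperedge is
$$\{(q_j,a,i):\ j\in[r],\ i\in[b],\ \psi(\pi_{q_j,z}(a))=j\}.$$
Each of the $3^\ell$ arguments of $\psi$ accounts for $2^\ell b$ vertices, so the hyperedge has size $k$. For fixed $t$ and $k$ the construction takes polynomial time.

**Completeness:** Fix a proper 3-coloring. For $g\in S_3^\ell$, let $a_q^g$ be the answer to $q$ obtained by applying the $m$-th permutation of $g$ to this coloring in coordinate $m$, for each $m$. For each $q$, the map $g\mapsto a_q^g$ is a bijection onto the answers. So the $k$ sets $\{(q,a_q^g,i)\}_q$, indexed by $(g,i)$, partition the vertices equally.

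The restriction $\pi_{q_j,z}(a^g_{q_j})$ does not depend on $j$, and $\psi$ maps it to exactly one index. Hence each class meets each hyperedge once.

**Soundness:** Let $s=kp(S)\le t$. Let $A_q$ be the set of answers $a$ such that $(q,a,i)\in S$ for some $i$. Each $q_j$ is uniformly distributed, so $\mathbb E|A_{q_j}|\le s$.

Let $\mathcal G$ be the event that the sets $B_j=\pi_{q_j,z}(A_{q_j})$ are pairwise disjoint. By Markov's inequality, some $A_{q_j}$ has more than $d$ elements with probability at most $rt/d=t^{-3}/2$.

Now fix $j\ne j'$, and consider the following strategies. The first prover answers with a uniform element of $A_q$. The second samples $q'$ given $z$ and restricts a uniform element of $A_{q'}$. Either prover answers arbitrarily if its set is empty. These strategies show that
$$\Pr\big[B_j\cap B_{j'}\ne\emptyset\text{ and }|A_{q_j}|,|A_{q_{j'}}|\le d\big]\le d^2\,2^{-\gamma\ell}.$$
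A union bound gives $\Pr[\mathcal G]\ge1-t^{-3}$.

Given questions for which $\mathcal G$ holds, the hyperedge misses $S$ with probability $(1-1/r)^{\sum_j|B_j|}$. By Jensen's inequality,
$$\mathrm{miss}(S)\ge\Pr[\mathcal G]\,(1-1/r)^{rs/\Pr[\mathcal G]}\ge(1-t^{-3})\,e^{-s/(1-t^{-3})^2}\ge(1-1/t)\,e^{-s}.$$
The last step uses $s\le t$ and $t\ge10$. ∎

**Theorem 5.** *For every $\eta>0$ and every sufficiently large fixed $c$, it is NP-hard to approximate the $c$-STAR FOREST problem within $1-\frac{\ln c-\eta}{c}$.*

*Proof.* Apply Lemma 6 with $t=\lceil2\ln c\rceil$, and let $k$ be the least multiple of $L$ that is at least $c$. Then $c\le k\le c+t^C$. Split every hyperedge into $c^2$ copies, so that $\nu(e)\le c^{-2}$. The instance is $G_T(H)$ with $T=c^2$. It has polynomial size for fixed $c$.

**Completeness:** For $i\in[c]$, let the centers of forest $i$ be the vertices of class $i$ in all families. Every vertex on levels $1,\dots,T$ has exactly one parent in each class. It can therefore be attached to distinct parents in at least $c-1$ forests. The total weight is at least $(c-1)T$.

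**Soundness:** Put
$$\lambda=\frac{\ln((1-1/t)k)+1}{k}=\frac{\ln c+1-o(1)}{c}.$$
Every set $S$ satisfies $p(S)+\mathrm{miss}(S)\ge\lambda$. If $kp(S)\le t$, this follows by minimizing $p+(1-1/t)e^{-kp}$ over $p$. Otherwise $p(S)>t/k\ge\lambda$. Consequently,
$$\frac{1-p(S)}{1+\mathrm{miss}(S)}\le\frac1{1+p(S)+\mathrm{miss}(S)}\le\frac1{1+\lambda}.$$
By Lemma 2, any $c$ star forests have total weight at most
$$cT\Big(\frac1{1+\lambda}+\frac2{c^2}\Big)=\big(c-\ln c-1+o(1)\big)T.$$
The ratio of this bound to $(c-1)T$ is $1-(\ln c-o(1))/c$. ∎

The last theorem concerns a single forest with node weights. We state it for the complementary objective.

**Theorem 6.** *For every $\eta>0$ and every sufficiently small fixed rational $\epsilon>0$, it is NP-hard to distinguish between the following cases for a node-weighted graph of total weight $W$:*

- *Some dominating set has weight at most $\epsilon W$.*
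- *Every dominating set has weight at least $\epsilon\,(\ln\frac1\epsilon+1-\eta)\,W$.*

*Proof.* Apply Lemma 6 with $t=\lceil2\ln(1/\epsilon)\rceil$ and $k=L$. Then $\epsilon k\to0$ as $\epsilon\to0$. Take the incidence graph of the hypergraph, and add a vertex of weight $0$ adjacent to all of $V$. Give each vertex of $V$ the weight $\epsilon k/|V|$, and each hyperedge $e$ the weight $(1-\epsilon k)\nu(e)$. Thus $W=1$.

**Completeness:** One class, together with the added vertex, is a dominating set of weight $\epsilon$.

**Soundness:** Suppose a dominating set meets $V$ in $S$, and put $s=kp(S)$. If $s>t$, then $S$ alone has weight more than $\epsilon t\ge\epsilon(\ln\frac1\epsilon+1)$.

Otherwise we use the fact that the dominating set contains every hyperedge that misses $S$. With $A=(1-\epsilon k)(1-1/t)$, its weight is at least
$$\epsilon s+Ae^{-s}\ge\epsilon\Big(\ln\frac A\epsilon+1\Big).$$
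Since $A\to1$ as $\epsilon\to0$, the claim follows. ∎

For each fixed $\eta>0$, the function $z(\ln\frac1z+1-2\eta)$ is increasing near $0$. So an algorithm with ratio $\ln(W/OPT)+1-2\eta$ on instances with small $OPT/W$ would distinguish the two cases. Unless P = NP, the additive constant in Theorem 1 of [6] cannot be lowered.
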